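# A Cubic Law for Conditioning via Robust Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alaifari and Schell showed that least squares on the robust signature of a process recovers conditional expectations, whichever tensor normalisation is used. We determine how fast this can happen in the truncation level $N$. Consider absolutely continuous processes in dimension $d\ge2$, started at the origin, whose length exceeds $r\ge 1$ with probability at most $r^{-a}$. Consider also bounded responses whose conditional expectation is a finite linear combination of unnormalised signature coordinates. For every normalisation there is such a pair with excess risk at least $cN^{-3a}$ at all levels, although the unnormalised signature is exact at level one. We construct a normalisation whose excess risk is $O(N^{-3a}\log^{2a}N)$ for all such pairs. For the Chevyrev–Oberhauser normalisations with a power-law cut-off, and for hard clipping, the worst-case order is exactly $N^{-2a}$.

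**Keywords:** conditional expectation, conditional distribution, robust signature, tensor normalisation, convergence rates, lower bounds.

## 1 Introduction

Many numerical methods in statistics and finance compute a conditional expectation by projecting a response onto finitely many features of the conditioning variable, see e.g. [11]. If this variable is a stochastic process $X$, its iterated integrals are natural features. They are unbounded, however, and need not be square-integrable.

The robust signature of Chevyrev and Oberhauser [8] removes this obstacle. It multiplies the $k$-th level of the signature by $\lambda(X)^k$, where the path-dependent scale $\lambda$ keeps the result in a fixed ball. Alaifari and Schell [2] proved that linear functionals of the robust signature are dense in $L^2$ for every law of $X$. They deduced that $\mathbb E[Z\,|\,X]$ and $\mathbb P(Y\in\cdot\,|\,X)$ are limits of solutions to convex least squares problems. Their theorems treat all normalisations alike and leave rates to future work [2, Section 6]. This raises the question:

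$$\textit{How fast can these approximations converge, and which normalisation is best?}\tag{1}$$

Let $\mathcal E_N^\lambda$ be the excess risk of the best linear predictor of $Z$ from the first $N$ levels of the robust signature. Let $X$ be an absolutely continuous process in $\mathbb R^d$, $d\geq2$, with $X_0=0$ and

$$\mathbb P(\|X\|_{1\text{-var}}>r)\le r^{-a}\qquad(r\ge1).\tag{2}$$

To isolate the effect of the normalisation, suppose that $Z$ is bounded and that $\mathbb E[Z\,|\,X]$ is a finite linear combination of unnormalised signature coordinates. Without normalisation, the excess risk would then vanish from some level on.

Our first result is that *every* normalisation admits such a pair, with $Z=X^1_1\in\{0,1\}$, for which

$$\mathcal E_N^\lambda\ \ge\ c\,N^{-3a}\qquad\text{for all }N\geq 1.\tag{3}$$

The endpoint $X_1^1$ can be replaced by any non-constant continuous function of finitely many path values and signature coordinates, so smoothness of the target does not help. Our second result is a normalisation $\lambda_\star$, independent of $a$ and of the law, such that for all the above pairs

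$$\mathcal E_N^{\lambda_\star}\ =\ O\big(N^{-3a}\log^{2a}N\big).\tag{4}$$

Third, for the power-law normalisations of [8] and for hard clipping, the worst-case order is exactly $N^{-2a}$. These statements form Theorem 4.8. The same exponents govern the formula of [2] for conditional distributions, where the lower bounds also hold for nonlinear decoders (Corollary 5.1).

Regarding earlier work, density of robust signature functionals in $L^p$ was found independently in [4]. Density without normalisation was proved in [6, 7] under integrability conditions that exclude polynomial tails of the signature. Truncation rates for unnormalised signatures are studied in [1, 10]. Bayer and Kellermann [3] give rates in the sample size for ridge regression with the robust signature kernel, provided that the target lies in the Hilbert space of that kernel. We know of no earlier bound, upper or lower, on the truncation error caused by normalising.

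The proof of (3) needs loops of length $O(N)$ whose signature is trivial up to level $N$ and of at least unit size at level $N+1$. Lattice loops of length $O(N^{1.45})$ with these properties follow from the work of Elkasapy and Thom [9], but they would not give the sharp exponent. Our loops are a smooth, closed variant of Uhrig's dynamical decoupling sequence [13], and the cancellation argument in Lemma 3.4 is adapted from Yang and Liu [14].

Section 2 explains the exponent three informally. Section 3 fixes the setting and constructs $\lambda_\star$ and the loops. Section 4 proves the main theorem, Section 5 gives applications, and Section 6 lists what remains open. Two routine proofs are in Appendix A.

## 2 Motivation: Undoing a Dilation by Linear Means

This section is heuristic and is not used in the proofs.

The first level of the time-augmented robust signature contains $\lambda(x)$ and $\lambda(x)x^1_1$. The endpoint $x_1^1$ is the ratio of these two features, so a linear method has to imitate division by $\lambda$. It has two ways to do so.

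First, the model class at level $N$ contains all polynomials in $\lambda$ of degree $N$. These distinguish $\lambda$ from zero when $\lambda\gtrsim N^{-2}$. A straight line of length $L$ has $\lambda\lesssim1/L$, so this method alone reaches lengths of order $N^2$.

Second, one can design the normalisation so that the norm of the robust signature determines $\lambda$. For a path of length $L$, this norm is carried by the first $O(\lambda L)$ levels. It can therefore be read at level $N$ when $\lambda\lesssim N/L$.

The two ranges cover all values of $\lambda$ precisely when $L\lesssim N^3$. For longer paths there is a gap between them. A loop that the first $N$ levels cannot see will push $\lambda$ into this gap, whatever the normalisation.

## 3 Normalised Signatures of Sequential Data

### 3.1 Paths and Their Signatures

Fix $d\geq2$. Let $\mathcal X$ be the space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$, normed by the length $\|x\|=\int_0^1|\dot x_t|\,\mathrm dt$. For $a>0$, write $X\in\mathcal P_a$ if $X$ is an $\mathcal X$-valued random variable satisfying (2).

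The signature $\mathfrak{sig}(z)$ of a path $z$ is the series of its iterated integrals, with $k$-th level $\mathfrak{sig}_k(z)$. Series carry the Hilbert norm in which words are orthonormal. We use the following standard facts [12].

- Concatenation of paths corresponds to the tensor product of signatures (Chen's identity).
- A product of coordinates of levels $k$ and $l$ is a fixed linear combination of coordinates of level $k+l$ (the shuffle identity).
- Each level is Lipschitz in 1-variation on bounded sets, and

$$\|\mathfrak{sig}_k(z)\|\le\|z\|^k/k!.\tag{5}$$

For $x\in\mathcal X$, let $S(x)$ be the signature of the augmented path $(t,x_t)$, whose length is at most $1+\|x\|$. Its levels are $S_k(x)$ and its coordinates are $S^w(x)$, where $w$ is a word in the letters $\mathtt 0,\dots,\mathtt d$. Put $\mathcal S_m:=\operatorname{span}\{S^w:|w|\le m\}$. The dilation $\delta_\mu$ multiplies the $k$-th level of a series by $\mu^k$.

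### 3.2 Normalisations and Their Model Classes

**Definition 3.1.** A *normalisation* is a continuous map $\lambda:\mathcal X\to(0,\infty)$ such that $R:=\sup_x\|\delta_{\lambda(x)}S(x)\|<\infty$. Its model class at level $N$ is

$$\mathcal A_N:=\operatorname{span}\{\lambda^{|w|}S^w:|w|\le N\}.$$

For a square-integrable real response $Z$ we set

$$\mathcal E_N^\lambda:=\inf_{p\in\mathcal A_N}\mathbb E\big|\mathbb E[Z\,|\,X]-p(X)\big|^2,\qquad \mathcal E_m^{\rm raw}:=\inf_{q\in\mathcal S_m}\mathbb E\big|\mathbb E[Z\,|\,X]-q(X)\big|^2.$$

Every feature normalisation of [2, Definition 3.14] gives a normalisation in this sense. (Dilations fix the constant term, so we read that definition on series with constant term one, as in [8].) The number $\mathcal E^\lambda_N$ is then the gap between the level-$N$ minimum and the infimum of the least squares problem in [2, Corollary 4.6].

Since $S^\emptyset=S^{\mathtt 0}=1$, we have $R\geq1$ and $\lambda\le R$. Together with the shuffle identity, this also gives

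$$\lambda\in\mathcal A_1,\qquad \mathcal A_k\mathcal A_l\subseteq\mathcal A_{k+l},\qquad\lambda^m\mathcal S_m\subseteq\mathcal A_m.\tag{6}$$

**Definition 3.2.** A normalisation is *standard* if it is determined by

$$\|\delta_{\lambda(x)}S(x)\|^2=\psi(\|S(x)\|),$$

where $\psi$ is continuous and nondecreasing on $[1,\infty)$, exceeds $1$ on $(1,\infty)$, and satisfies

$$\psi(K)=\psi_\infty-c_\psi K^{-\beta}\qquad(K\ge K_0)$$

for some $c_\psi\ge0$, $\beta>0$ and $K_0\geq1$.

The explicit example in [8, Section 3.2] has $c_\psi>0$. Hard clipping, $\psi(K)=\min\{K^2,R^2\}$, has $c_\psi=0$.

Our normalisation ties the norm of the output to the scale $\lambda$ instead of the norm of the input. Let

$$\Phi(\mu):=1-\frac1{\log(e/\mu)}\qquad(0<\mu\le1).$$

**Lemma 3.3.** *For each series $\boldsymbol t$ with constant term one and finite norm, there is a unique $\mu(\boldsymbol t)\in(0,1]$ with*

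$$\sum_{k\ge1}\mu(\boldsymbol t)^{2k}\|\boldsymbol t_k\|^2=\Phi(\mu(\boldsymbol t)).\tag{7}$$

*The function $\mu$ is norm-continuous, and $\boldsymbol t\mapsto\delta_{\mu(\boldsymbol t)}\boldsymbol t$ is injective and bounded by $\sqrt2$.*

*Proof.* The function $\mu\mapsto\sum_{k\geq1}\mu^{2k}\|\boldsymbol t_k\|^2-\Phi(\mu)$ is continuous and strictly increasing. It tends to $-1$ at $0$ and is nonnegative at $1$, so it has a unique zero. For fixed $\mu$ it is continuous in $\boldsymbol t$, and strict monotonicity makes the zero continuous too. The image of $\boldsymbol t$ has squared norm $1+\Phi(\mu(\boldsymbol t))<2$. This norm determines $\mu(\boldsymbol t)$, so the image determines $\boldsymbol t$. □

This map is thus a feature normalisation in the sense of [2]. We write $\lambda_\star:=\mu\circ S$.

### 3.3 Short Loops With Trivial Truncated Signature

**Lemma 3.4.** *For each $n\ge1$ there is a smooth loop $\gamma_n:[0,1]\to\mathbb R^2$, based at the origin, such that*

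$$\|\gamma_n\|\le18n,\qquad\mathfrak{sig}_k(\gamma_n)=0\ \ (1\le k\le n),\qquad\|\mathfrak{sig}_{n+1}(\gamma_n)\|\ge4\pi.$$

*Proof.* Consider the closed curve $\theta\mapsto(1-\cos\theta,\ n^{-1}\sin n\theta)$ on $[0,2\pi]$. Let $J_w(\theta)$ be its iterated integral over $[0,\theta]$ for a word $w$ in $\mathtt 1,\mathtt 2$. Then $J_\emptyset=1$ and

$$J_{w\mathtt 1}(\theta)=\int_0^\theta J_w(u)\sin u\,\mathrm du,\qquad J_{w\mathtt 2}(\theta)=\int_0^\theta J_w(u)\cos nu\,\mathrm du.$$

Suppose that $w$ contains the letter $\mathtt 1$ exactly $j<n$ times. We claim that $J_w$ is a finite linear combination of

- the functions $\cos((2kn+l)\theta)$, if the number of $\mathtt 2$'s in $w$ is even,
- the functions $\sin(((2k+1)n+l)\theta)$, if this number is odd,

where $k,l\in\mathbb Z$ and $|l|\le j$.

The claim holds for the empty word. Suppose that it holds for $w$ with its last letter removed, and apply the product formulas for sine and cosine to the integrand defining $J_w$. If $w$ has an even number of $\mathtt 2$'s, the integrand is a combination of sines with frequencies $2kn+l$, $|l|\leq j$. Its primitive consists of the corresponding cosines and a constant, as required. If $w$ has an odd number of $\mathtt 2$'s, the integrand is a combination of cosines with frequencies $(2k+1)n+l$, $|l|\le j$. None of these frequencies vanishes, because $j<n$. The primitive therefore consists of the corresponding sines. This proves the claim.

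These $J_w$ are $2\pi$-periodic, so $J_w(2\pi)=J_w(0)=0$ if $w$ is nonempty. The only word of length at most $n$ not covered is $\mathtt 1^n$, and $J_{\mathtt 1^n}(\theta)=(1-\cos\theta)^n/n!$ also vanishes at $2\pi$. On the other hand,

$$|J_{\mathtt 1^n\mathtt 2}(2\pi)|=\frac1{n!}\Big|\int_0^{2\pi}(1-\cos\theta)^n\cos n\theta\,\mathrm d\theta\Big|=\frac{2^{1-n}\pi}{n!}.$$

Let $\gamma_n$ be the curve scaled by $2n$ and parametrised on $[0,1]$. Its length is at most $4\sqrt2\pi n\le18n$, and its coordinate $\mathtt 1^n\mathtt 2$ has modulus $4\pi n^{n+1}/n!\geq4\pi$. □

We place $\gamma_n$ in the first two space coordinates. For $x\in\mathcal X$, a loop $\gamma\in\mathcal X$, $s\ge0$ and $\tau\in(0,1)$, define

$$x^{s,\tau}_t:=x_t+s\,\gamma(\min\{t/\tau,1\}).\tag{8}$$

This path agrees with $x$ on $[\tau,1]$, has length at most $\|x\|+s\|\gamma\|$, and depends continuously on $s$.

**Lemma 3.5.** *As $\tau\to0$, we have $S(x^{s,\tau})\to\mathfrak{sig}(s\gamma)\otimes S(x)$ in norm, uniformly for $s$ in bounded sets. Here $\gamma$ is given a constant time component.*

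*Proof.* See Appendix A.1. □

## 4 Convergence Rates for Conditional Expectations

### 4.1 Lower Bounds on Paths of Bounded Length

**Definition 4.1.** A function $f:\mathcal X\to\mathbb R$ is *tame* of order $m\geq1$ if $f(x^{(j)})\to f(x)$ whenever $\sup_j\|x^{(j)}\|<\infty$, $x^{(j)}\to x$ pointwise, and $S_k(x^{(j)})\to S_k(x)$ for all $k\le m$.

Every continuous function of finitely many path values and signature coordinates is tame. The simplest example is the endpoint $f_\circ(x):=x^1_1$, which belongs to $\mathcal S_1$.

**Lemma 4.2.** *Let $P_0,P_1$ be real polynomials of degree at most $N$ with $P_0(0)=P_1(0)$. For $f_0,f_1\in\mathbb R$ and $0<\lambda_1\le\lambda_0$,*

$$\max_{i=0,1}\ \max_{[\lambda_1,\lambda_0]}|P_i-f_i|\ \ge\ \Big(1-\frac{2N^2\lambda_1}{\lambda_0}\Big)\frac{|f_1-f_0|}2.$$

*Proof.* For one of the indices, $Q:=P_i-f_i$ satisfies $|Q(0)|\ge|f_1-f_0|/2$. Let $B:=\max_{[0,\lambda_0]}|Q|$. Markov's inequality [5, Section 5.1] states that $|Q'|\le2N^2B/\lambda_0$ on $[0,\lambda_0]$. Hence $B\le\max_{[\lambda_1,\lambda_0]}|Q|+2N^2B\lambda_1/\lambda_0$, and the claim follows from $B\geq|Q(0)|$. □

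The next proposition shows that on paths much longer than $N^3$, the class $\mathcal A_N$ separates two values of a tame function hardly better than a constant does.

**Proposition 4.3.** *Let $\lambda$ be any normalisation and let $f$ be tame of order $m$. Let $y_0,y_1\in\mathcal X$ and $\Delta:=|f(y_1)-f(y_0)|/2$. There is $C\geq1$ such that, for all $N\ge m$ and $L\ge CN^3$, there is a set $\mathcal K$ of paths of length at most $L$ on which $|f|\le C$ and*

$$\sup_{\mathcal K}|f-p|\ \ge\ \Big(1-\frac{CN^3}L\Big)\Delta\qquad\text{for all }p\in\mathcal A_N.\tag{9}$$

*Each path in $\mathcal K$ has the same endpoint as $y_0$ or $y_1$.*

*Proof.* Put $b:=1+\max_i\|y_i\|$ and $\lambda_0:=\min_i\lambda(y_i)$. Choose

$$C:=\max\Big\{\frac{40R}{\lambda_0},\ 20b,\ 1+\max_i|f(y_i)|\Big\},\qquad s_*:=\frac L{20N},\qquad\lambda_1:=\frac R{s_*}.$$

Then $s_*\ge b$ and $2N^2\lambda_1/\lambda_0\le CN^3/L\leq 1$.

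Use (8) with $\gamma=\gamma_N$, and let $\mathcal K$ consist of the paths $y_i^{s,\tau}$ with $i\in\{0,1\}$, $s\in[0,s_*]$ and $\tau\le\tau_0$. Their lengths are at most $b+18Ns_*\le L$. By Lemmas 3.4 and 3.5 and tameness,

$$S_k(y_i^{s,\tau})\to S_k(y_i)\quad(k\le N),\qquad f(y_i^{s,\tau})\to f(y_i)\tag{10}$$

as $\tau\to0$, uniformly in $s\in[0,s_*]$. In particular, we can fix $\tau_0$ so small that $|f|\le C$ on $\mathcal K$.

At the next level, $S_{N+1}(y_i^{s_*,\tau})$ converges to $s_*^{N+1}\mathfrak{sig}_{N+1}(\gamma_N)+S_{N+1}(y_i)$. This limit has norm at least $4\pi s_*^{N+1}-b^{N+1}>s_*^{N+1}$. For small $\tau$, boundedness of the normalisation therefore gives $(\lambda(y_i^{s_*,\tau})s_*)^{N+1}\le R$. Hence

$$\lambda(y_i^{s_*,\tau})\le\lambda_1,\qquad\text{whereas}\qquad\lambda(y_i^{0,\tau})=\lambda(y_i)\ge\lambda_0.$$

Fix $i$ and $\mu\in[\lambda_1,\lambda_0]$. By the intermediate value theorem, for each small $\tau$ there is $s(\tau)\in[0,s_*]$ with $\lambda(y_i^{s(\tau),\tau})=\mu$.

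Write $p=\sum_{k\le N}\lambda^k\langle\alpha_k,S_k\rangle$. By (10),

$$p(y_i^{s(\tau),\tau})\ \longrightarrow\ P_i(\mu):=\sum_{k\le N}\mu^k\langle\alpha_k,S_k(y_i)\rangle.$$

It follows that $|P_i(\mu)-f(y_i)|\le\sup_{\mathcal K}|f-p|$ for all $\mu\in[\lambda_1,\lambda_0]$. Since $P_0(0)=P_1(0)=\alpha_0$, Lemma 4.2 gives (9). □

Standard normalisations already fail at length $N^2$. Here straight lines make $\lambda$ small, and the loops serve only to move the truncated robust signature onto an algebraic curve.

**Proposition 4.4.** *Let $\lambda$ be standard. There is $C\geq1$ such that, for all $N\geq1$ and $L\ge CN^2$, there is a set $\mathcal K$ of paths of length at most $L$ on which $f_\circ\in\{0,1\}$ and*

$$\sup_{\mathcal K}|f_\circ-p|\ \ge\ \frac12\Big(1-\frac{CN^2}L\Big)\qquad\text{for all }p\in\mathcal A_N.$$

*Proof.* Let $I(\rho):=\sum_{k\ge0}\rho^{2k}/k!^2$. For $i\in\{0,1\}$ and $v\in\mathbb R$, the line $x_t=t(i,v,0,\dots,0)$ has

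$$S(x)=\exp(\xi),\qquad\xi=(1,i,v,0,\dots,0),\qquad\|\delta_\mu S(x)\|^2=I(\mu|\xi|).$$

Define $\rho_\infty>0$ by $I(\rho_\infty)=\psi_\infty$. Fix $\lambda_0\in(0,1]$ with

$$\lambda_0\le\frac{\rho_\infty}{2\max\{2,K_0\}},\qquad18e^3\lambda_0\le\tfrac12e^{-2\beta}.$$

Let $n:=\lfloor L/135\rfloor$. Taking $C$ large, we may assume that $n\ge N$ and that $n$ exceeds any given constant depending on $\psi$. Define $\rho>0$ by $I(\rho)=\psi(e^n)=\psi_\infty-c_\psi e^{-\beta n}$. Then $\rho_\infty/2\le\rho\le\rho_\infty$ and $\lambda_1:=\rho/n\le\lambda_0$.

Let $\mathcal K$ consist of the paths $x^{s,\tau}$, where $x$ is a line as above with $|\xi|\le n$, the loop is $\gamma_n$, $s\in[0,e^2]$ and $\tau\in(0,1)$. Their lengths are at most $n+18e^2n\le L$, and $f_\circ(x^{s,\tau})=i$.

Fix $\mu\in[\lambda_1,\lambda_0]$ and $i$. Let $x$ be either of the two lines with $|\xi|=\rho/\mu$. They exist because $\rho/\mu\ge2$. We claim that for each small $\tau$ there is $s\in[0,e^2]$ with

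$$\lambda(x^{s,\tau})=\mu.\tag{11}$$

Suppose first that $c_\psi=0$. Since $\|S(x)\|\ge|\xi|\ge K_0$, we have $\psi(\|S(x)\|)=I(\rho)$, and $s=0$ works.

Now let $c_\psi>0$. Since $\|S(x)\|\le e^{|\xi|}\leq e^n$, we have $\psi(\|S(x)\|)\le I(\rho)$, and hence $\lambda(x)\le\mu$. For the other end of the family, put $T:=\mathfrak{sig}(e^2\gamma_n)\otimes S(x)$. Its level $n+1$ shows that $\|T\|\ge4\pi e^{2n+2}-e^n\geq e^{2n}$. Thus

$$\psi(\|T\|)\ge\psi_\infty-c_\psi e^{-2\beta n}.$$

The sum of the norms of the levels is submultiplicative and dominates the Hilbert norm. By Lemma 3.4, (5) and $k!\ge(k/e)^k$,

$$\|\delta_\mu T-\exp(\mu\xi)\|\le e^\rho\sum_{k>n}\frac{(18e^2n\mu)^k}{k!}\le e^{\rho_\infty}\sum_{k>n}(18e^3\mu)^k\le e^{\rho_\infty}e^{-2\beta n}.$$

So, with $C'$ depending only on $\psi$ and for large $n$,

$$\|\delta_\mu T\|^2\le\psi_\infty-c_\psi e^{-\beta n}+C'e^{-2\beta n}<\psi(\|T\|).$$

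By Lemma 3.5, the strict inequality between the outer terms persists when $T$ is replaced by $S(x^{e^2,\tau})$ with $\tau$ small. This means that $\lambda(x^{e^2,\tau})>\mu$, and the intermediate value theorem gives (11).

Let $p=\langle\alpha,\delta_\lambda S\rangle\in\mathcal A_N$. Since $N\leq n$, its values along the paths in (11) converge to $\langle\alpha,\exp(\mu\xi)\rangle$ as $\tau\to0$. This limit equals $\Pi(\mu,i\mu,v\mu)$ for a polynomial $\Pi$ of total degree at most $N$ that depends only on $\alpha$. For both signs, therefore,

$$\Big|\Pi\Big(\mu,\ i\mu,\ \pm\sqrt{\rho^2-(1+i^2)\mu^2}\Big)-i\Big|\le\sup_{\mathcal K}|f_\circ-p|.$$

Averaging the values of $\Pi$ over the sign removes the odd powers of the root. The result is a polynomial $P_i(\mu)$ of degree at most $N$, and $P_0(0)=P_1(0)$. Lemma 4.2 gives the lower bound $\frac12(1-2N^2\rho/(n\lambda_0))$, which proves the claim for large $C$. □

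### 4.2 Removing the Dilation

For $k\ge1$ put $\mathcal B_k:=\lambda\mathcal A_{k-1}$. By (6), $\mathcal B_k\subseteq\mathcal A_k$ and $\mathcal B_k\mathcal A_l\subseteq\mathcal B_{k+l}$. Dividing by $\lambda$ amounts to approximating the constant $1$ from $\mathcal B_k$.

**Proposition 4.5.** *Let $\lambda$ be $\lambda_\star$ or standard. For each $n\ge1$ there is $g:\mathcal X\to[0,1]$ with $1-g\in\mathcal B_{3n}$ and*

$$g(x)\le\frac{1+\|x\|}{H_n}\qquad\text{for all }x\in\mathcal X.\tag{12}$$

*Here $H_n=n^3/(7\log^2(2en^3))$ if $\lambda=\lambda_\star$. If $\lambda$ is standard, then $H_n=cn^2$ with $c=c(\psi)>0$.*

*Proof.* Write $L:=1+\|x\|$. Let $\varphi_n$ be the Fejér polynomial of degree $n-1$, defined by

$$\varphi_n(\sin^2\theta)=\frac{\sin^2n\theta}{n^2\sin^2\theta}.$$

It satisfies $\varphi_n(0)=1$ and $0\le\varphi_n(\mu)\le\min\{1,1/(n^2\mu)\}$ on $(0,1]$.

If $\lambda$ is standard, then $\|S(x)\|\ge\sqrt2$ and (5) give $1<\psi(\sqrt2)\le e^{2\lambda(x)L}$. So $\lambda(x)L$ is bounded below by a positive constant, and $g:=\varphi_n(\lambda/R)$ works.

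Now let $\lambda=\lambda_\star$, and put $u_k:=\lambda^{2k}\|S_k\|^2$. This is a sum of squares of elements of $\mathcal A_k$, so $u_k\in\mathcal A_{2k}$. By (7), $u:=\sum_{k\geq1}u_k=\Phi(\lambda)<1$. Equivalently,

$$\frac1\lambda=F(u),\qquad F(u):=\exp\Big(\frac u{1-u}\Big).$$

We need two estimates. First, $\lambda L\ge1/2$. Otherwise (5) would give $u\le\sum_{k\geq1}4^{-k}=1/3$, whereas $\lambda<1/2$ would give $u>\Phi(1/2)>1/3$. Second, $u_k\le(e\lambda L/k)^{2k}\le4^{-k}$ for $k>2e\lambda L$. Hence

$$\sum_{k\geq1}ku_k\le2e\lambda L+\tfrac49\le7\lambda L.\tag{13}$$

The Taylor coefficients of $F$ at zero are nonnegative, and its radius of convergence is one. Expand

$$F\Big(\sum_{k\ge1}u_k\zeta^k\Big)=\sum_{j\ge0}G_j\zeta^j.$$

Each $G_j$ is a finite combination, with nonnegative coefficients, of products $u_{k_1}\cdots u_{k_l}$ with $k_1+\dots+k_l=j$. Thus $G_j\ge0$ and $G_j\in\mathcal A_{2j}$. By Tonelli's theorem,

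$$\lambda\sum_jG_j=1,\qquad\lambda\sum_jjG_j=\frac{F'(u)}{F(u)}\sum_kku_k=\log^2(e/\lambda)\sum_kku_k.$$

Therefore $g_1:=1-\lambda\sum_{j<n}G_j$ takes values in $[0,1]$, and $1-g_1\in\mathcal B_{2n}$. By (13) and $\lambda L\geq1/2$,

$$g_1=\lambda\sum_{j\ge n}G_j\le\frac\lambda n\sum_jjG_j\le\frac{7\lambda L\log^2(2eL)}n.$$

Set $g:=g_1\varphi_n(\lambda)$. Then $1-g=(1-g_1)+g_1(1-\varphi_n(\lambda))\in\mathcal B_{3n}$. In the product of the two bounds, $\lambda$ cancels:

$$g\ \le\ \frac{7\lambda L\log^2(2eL)}n\cdot\frac1{n^2\lambda}\ =\ \frac{7L\log^2(2eL)}{n^3}.$$

This gives (12) when $L\le n^3$. For $L>n^3$, (12) follows from $g\le1$. □

**Lemma 4.6.** *In the setting of Proposition 4.5, let $a>0$, $m\ge1$ and $\kappa:=\lceil2a+\log m\rceil$. Let $N\ge3m\kappa$ and $n:=\lfloor N/(3m\kappa)\rfloor$. There is a continuous function $\vartheta:\mathcal X\to[0,1]$ such that $\vartheta\mathcal S_m\subseteq\mathcal A_N$ and*

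$$\mathbb E[1-\vartheta(X)]\le2(2e/H_n)^a\qquad\text{for all }X\in\mathcal P_a.$$

*Proof.* Take $\vartheta:=(1-g^\kappa)^m$. Since $1-g^\kappa=(1-g)(1+g+\dots+g^{\kappa-1})\in\mathcal B_{3n\kappa}$, we have $\vartheta\in\lambda^m\mathcal A_{m(3n\kappa-1)}$. By (6), $\vartheta\mathcal S_m\subseteq\mathcal A_{3nm\kappa}\subseteq\mathcal A_N$.

Let $L:=1+\|X\|$. Condition (2) implies $\mathbb P(L>r)\le(2/r)^a$ for all $r>0$. Since $m\le e^\kappa$ and $\kappa\geq2a$,

$$1-\vartheta(X)\le\min\{1,m\,g(X)^\kappa\}\le\min\{1,eL/H_n\}^{2a}.$$

The expectation of the right-hand side is $\int_0^12at^{2a-1}\,\mathbb P(L>tH_n/e)\,\mathrm dt\le2(2e/H_n)^a$. □

### 4.3 The Optimal Rate

The lower bounds of Section 4.1 are turned into probability laws by the following standard duality.

**Lemma 4.7.** *Let $V$ be a finite-dimensional space of bounded functions on a set $\mathcal K$, and let $f$ be bounded on $\mathcal K$. Suppose that $\sup_{\mathcal K}|f-p|\ge\eta>0$ for all $p\in V$. Then there is a finitely supported signed measure $\nu$ on $\mathcal K$, of total variation one, that annihilates $V$ and satisfies $\int f\,\mathrm d\nu\ge\eta/2$.*

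*Proof.* See Appendix A.2. □

**Theorem 4.8.** *Let $d\ge2$ and $a>0$.*

*(i) For every normalisation $\lambda$ and every non-constant tame $f$, there are $X\in\mathcal P_a$ and $c>0$ such that $Z=f(X)$ is bounded and*

$$\mathcal E_N^\lambda\ge cN^{-3a}\qquad\text{for all }N\ge1.$$

*For $f=f_\circ$ one can take $Z\in\{0,1\}$.*

*(ii) For every standard $\lambda$, there are $X\in\mathcal P_a$ and $c>0$ such that $Z=f_\circ(X)\in\{0,1\}$ and*

$$\mathcal E_N^\lambda\ge cN^{-2a}\qquad\text{for all }N\ge1.$$

*(iii) Let $X\in\mathcal P_a$, $|Z|\le1$ and $m,N\ge1$, and put $\tilde m:=m\log(em)$. Then*

$$\mathcal E_N^{\lambda_\star}\le2\mathcal E^{\rm raw}_m+C_a\Big(\frac{\tilde m}N\Big)^{3a}\log^{2a}(eN),$$

*and for every standard $\lambda$,*

$$\mathcal E_N^\lambda\le2\mathcal E_m^{\rm raw}+C_{a,\psi}\Big(\frac{\tilde m}N\Big)^{2a}.$$

*Proof.* We treat (i) and (ii) together. For (i), let $h=3$, let $m$ be the order of $f$, and apply Proposition 4.3 to two paths with $\Delta>0$. If $f=f_\circ$, choose the zero path and $t\mapsto(t,0,\dots,0)$. For (ii), let $h=2$, $m=1$, $f=f_\circ$, $\Delta=1/2$, and apply Proposition 4.4.

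For each $N\geq m$, use the proposition with $L=2CN^h$, and then Lemma 4.7 with $\eta=\Delta/2$. This gives a signed measure $\nu_N$ of total variation one such that

$$\nu_N\text{ annihilates }\mathcal A_N,\qquad\int f\,\mathrm d\nu_N\ge\Delta/4.\tag{14}$$

It is carried by finitely many paths of length at most $2CN^h$, on which $|f|\le C$. By the Cauchy–Schwarz inequality,

$$\int|f-p|^2\,\mathrm d|\nu_N|\ge\Big(\int(f-p)\,\mathrm d\nu_N\Big)^2\ge\frac{\Delta^2}{16}\qquad(p\in\mathcal A_N).\tag{15}$$

For $j\ge0$ put $N_j:=2^jm$, $L_j:=2CN_j^h$ and $w_j:=(1-2^{-ha})L_j^{-a}$. Then $\sum_{j\ge k}w_j=L_k^{-a}\leq1$. Let $X$ have law $\sum_jw_j|\nu_{N_j}|$, with the remaining mass placed on the zero path. Then $f(X)$ is bounded, takes values in $\{0,1\}$ if $f=f_\circ$, and

$$\mathbb P(\|X\|>r)\le\sum_{j:\,L_j>r}w_j\le r^{-a}.$$

Given $N\geq1$, let $j$ be minimal with $N_j\ge N$, so that $N_j\le2mN$. By (15),

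$$\mathcal E_N^\lambda\ge\mathcal E_{N_j}^\lambda\ge w_j\Delta^2/16\ge cN^{-ha}.$$

For (iii), let $W:=\mathbb E[Z\,|\,X]$, so that $|W|\le1$. The integer $\kappa$ of Lemma 4.6 is at most $(2a+1)\log(em)$. If $N<3m\kappa$, both bounds follow from $\mathcal E_N^\lambda\le1$ once the constants are large enough. Otherwise, for $q\in\mathcal S_m$ we have $\vartheta q\in\mathcal A_N$ and

$$W-\vartheta(X)q(X)=\vartheta(X)\big(W-q(X)\big)+\big(1-\vartheta(X)\big)W.$$

Since $0\le\vartheta\le1$, Lemma 4.6 gives $\mathcal E_N^\lambda\le2\mathcal E_m^{\rm raw}+4(2e/H_n)^a$. It remains to insert the value of $H_n$ and use $N/(6m\kappa)\leq n\leq N$. □

If $\mathbb E[Z\,|\,X]=q(X)$ for some $q\in\mathcal S_m$, then $\mathcal E_m^{\rm raw}=0$. This is the case in (i) and (ii) for $f=f_\circ$, with $m=1$. So (iii) matches (i) up to the logarithmic factor, and it matches (ii) up to constants.

**Remark 4.9.** The lower bounds carry over to the signature-valued problem in [2, Theorem 4.5]. For $Z\in\{0,1\}$ as above, let $Y_t:=(tZ,0,\dots,0)$. The robust signature of $Y$ is $\boldsymbol s_0+Z(\boldsymbol s_1-\boldsymbol s_0)$ for two distinct series $\boldsymbol s_0,\boldsymbol s_1$. Regressing its coordinates on $\mathcal A_N$ has total excess risk $\|\boldsymbol s_1-\boldsymbol s_0\|^2\mathcal E_N^\lambda$. ◆

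## 5 Probabilistic and Statistical Applications

### 5.1 Recovering Conditional Distributions

In [2, Proposition 5.1], the probability $\mathbb P(Y\in A\,|\,X)$ is approximated by linear functionals of the conditional expected robust signature of $Y$. Let $\mathbb Y_N$ denote $\delta_{\lambda(Y)}S(Y)$ truncated at level $N$. Here truncation causes a loss of information that no nonlinear decoder can repair.

**Corollary 5.1.** *Let $d\ge2$ and $a>0$.*

*(i) Let $A:=\{y:y^1_1=1\}$. For every normalisation there is $c>0$ with the following property. For each $N\geq 1$ there are processes $X$ and $Y$, with $Y\in\mathcal P_a$ and $\mathbb 1_A(Y)=Y^1_1$, such that*

$$\mathbb E\big|\mathbb P(Y\in A\,|\,X)-\Psi(\mathbb E[\mathbb Y_N\,|\,X])\big|\ge cN^{-3a}$$

*for every Borel function $\Psi$. For standard normalisations, this holds with $cN^{-2a}$.*

*(ii) Let $Y\in\mathcal P_a$ and let $A$ be any Borel set such that $\mathbb 1_A(Y)=q(Y)$ almost surely for some $q\in\mathcal S_m$. For every $X$, linear decoders achieve the $L^1$-error $O(N^{-3a}\log^{2a}N)$ if $\lambda=\lambda_\star$, and $O(N^{-2a})$ if $\lambda$ is standard.*

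*Proof.* (i) Take $\nu_N$ from (14) with $f=f_\circ$ and $\Delta=1/2$, and let $L=2CN^h$. Since $\nu_N$ annihilates constants, $2\nu_N^+$ and $2\nu_N^-$ are probability measures. Let $Q_\pm$ be the mixture of $2\nu_N^\pm$, with weight $L^{-a}$, and the point mass at the zero path.

Both laws satisfy (2), and they agree on $\mathcal A_N$. Moreover, $Q_+(A)-Q_-(A)\ge L^{-a}/4$. Let $X$ take two values with equal probability, and let the corresponding conditional laws of $Y$ be $Q_+$ and $Q_-$. Then $\mathbb E[\mathbb Y_N\,|\,X]$ is constant, while $\mathbb P(Y\in A\,|\,X)$ has $L^1$-distance at least $L^{-a}/8$ from every constant.

(ii) For large $N$, Lemma 4.6 gives $(\vartheta q)(Y)=\langle\ell,\mathbb Y_N\rangle$ for some $\ell$. By Jensen's inequality, the decoder $\langle\ell,\cdot\rangle$ has error at most $\mathbb E[(1-\vartheta(Y))\mathbb 1_A(Y)]\le2(2e/H_n)^a$. □

### 5.2 General Responses and Bounded Processes

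Any truncation rate for the unnormalised signature now yields one for the robust signature.

**Corollary 5.2.** *Let $X\in\mathcal P_a$ and $|Z|\le1$. Suppose that $\mathcal E^{\rm raw}_m=O(m^{-s})$ for some $s>0$. Then $\mathcal E_N^{\lambda_\star}=O(N^{-\sigma})$ for every $\sigma<\big(\frac1s+\frac1{3a}\big)^{-1}$.*

*Proof.* Apply Theorem 4.8 (iii) with $m=\lceil N^{3a/(s+3a)}\rceil$. □

The condition on the length cannot be replaced by a bound on the values of the process.

**Corollary 5.3.** *Let $d\ge2$. For every normalisation $\lambda$ and every sequence $\eta_N\to0$, there is an $\mathcal X$-valued process $X$ with $\sup_t|X_t|\le2$ such that $Z=X^1_1\in\{0,1\}$ and $\mathcal E^\lambda_N\ge\eta_N$ for all large $N$.*

*Proof.* Repeat the proof of Proposition 4.3 with $f=f_\circ$, the two paths chosen for $f_\circ$ in Theorem 4.8, and $L=2CN^3$. Replace $\gamma_N$ by the loop that traverses $\gamma_N/(18Ns_*)$ exactly $k$ times. By Chen's identity, its levels $1,\dots,N$ vanish, and its level $N+1$ is $k$ times that of a single traversal. For large $k$, that level has norm at least $4\pi$.

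The proof goes through except for the length bound, and all paths in $\mathcal K$ are now bounded by $2$. As in (15), we obtain a law $Q_N$ on such paths under which every $p\in\mathcal A_N$ has squared error at least $1/64$.

Choose $N_1<N_2<\cdots$ such that $\eta_N\le2^{-j-1}/64$ for $N>N_j$. Let $X$ have law $\sum_{j\geq1}2^{-j}Q_{N_j}$. For $N_j<N\le N_{j+1}$, we get $\mathcal E^\lambda_N\ge2^{-j-1}/64\ge\eta_N$. □

## 6 Outlook

We do not know whether the logarithmic factor between (3) and (4) can be removed, or whether the exponent in Corollary 5.2 is optimal for finite $s$. The lower bounds use planar loops and so leave the case $d=1$ open. They are worst-case statements, attained by countably supported laws that depend on the normalisation. Finally, all results concern the truncation level. We have not bounded the coefficients of the approximants, and it remains to be seen whether $\lambda_\star$ also improves regression from finite samples.

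## Appendix A Additional Proofs

### A.1 Proof of Lemma 3.5

*Proof.* Split the augmented path of $x^{s,\tau}$ at time $\tau$. After a linear time change, the first piece differs from $s\gamma$ by a path of length at most $\tau+\int_0^\tau|\dot x_t|\,\mathrm dt$. This tends to zero and does not depend on $s$. The second piece is the augmented path of $x$ on $[\tau,1]$, whose signature tends to $S(x)$ at each level.

Chen's identity and local Lipschitz continuity give convergence at each level, uniformly for bounded $s$. All lengths involved are bounded, so (5) upgrades this to convergence in norm. □

### A.2 Proof of Lemma 4.7

*Proof.* Let $p_1,\dots,p_r$ be a basis of $V$. Let $B\subset\mathbb R^{r+1}$ be the set of vectors $\int(f,p_1,\dots,p_r)\,\mathrm d\nu$, where $\nu$ is finitely supported and has total variation at most one. This set is bounded, convex and symmetric. Since $f\notin V$, it spans $\mathbb R^{r+1}$, so the origin is an interior point.

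The support function of $B$ at $(c_0,\dots,c_r)$ is

$$\sup_{\mathcal K}\Big|c_0f+\sum_ic_ip_i\Big|\ge\eta|c_0|.$$

Hence $(\eta,0,\dots,0)$ lies in the closure of $B$. Its midpoint with the interior point $0$ lies in $B$. Dividing the corresponding measure by its total variation gives $\nu$. □
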